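# Exact Gaussian Confidence Radii for Stochastic Approximation under Two Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-sample guarantees for stochastic approximation and mean estimation are usually measured against the Gaussian concentration inequality. When $\log(1/\delta)$ is proportional to the dimension, that benchmark exceeds the true Gaussian quantile by a constant factor. We construct a recursive weighted average whose squared error has an exponential moment no larger than that of the matching Gaussian vector. The inequality has no correction term, holds for every sample size and dimension, and assumes only a spectral bound on second moments. It shows that the minimax confidence radius for heavy-tailed mean estimation is asymptotically the exact Gaussian quantile on part of the proportional regime. Under a Lindeberg-type condition, that quantile is attained in every regime. We extend the bound to nonlinear stochastic approximation with Markovian observations.

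## 1 Introduction

Stochastic approximation (SA) estimates a root $x^*\in\mathbb R^d$ of $\bar F(x)=\mathbb E_\pi F(x,\xi)$ from one noisy evaluation per step, usually through the recursion
$$x_{k+1}=x_k-\gamma_kF(x_k,\xi_k).$$
Here $\{\xi_k\}$ is a Markov chain with stationary law $\pi$. Under standard conditions, the Polyak–Ruppert average satisfies a central limit theorem (CLT) with the optimal covariance $\bar\Sigma$ [17].

Let $z$ be a standard Gaussian vector and write $L=\log(1/\delta)$. Kong and Srikant [12] convert quantitative CLTs into high probability bounds whose leading term is
$$\mathcal G_{\bar\Sigma}(\delta)=\mathbb E\|\bar\Sigma^{1/2}z\|+\sqrt{2\|\bar\Sigma\|L}.$$

Two gaps remain between such bounds and the CLT. First, the CLT needs only two moments, but the standard iterates have no uniform Gaussian tail bound under two moments. For $F(x,\xi)=x-\xi$ and $\gamma_k=1/k$, the iterate is the sample mean, whose worst-case squared error at confidence $1-\delta$ is of order $1/(n\delta)$ [3]. Second, $\mathcal G$ is only an upper bound on the radius that the CLT predicts. We ask whether an algorithm can attain the predicted radius itself, uniformly over noise with two moments.

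### 1.1 The Gaussian Quantile

Let $\mathcal Q_\Sigma(\delta)$ be the $(1-\delta)$-quantile of $\|\Sigma^{1/2}z\|^2$. For $0<\theta<1/\|\Sigma\|$,
$$\mathbb E\exp\left(\tfrac\theta2\|\Sigma^{1/2}z\|^2\right)=\det(I-\theta\Sigma)^{-1/2}.$$
Markov's inequality therefore bounds $\mathcal Q_\Sigma(\delta)$ by each of
$$\mathcal C_\Sigma(\theta,\delta)=\frac{2L-\log\det(I-\theta\Sigma)}{\theta},\qquad \mathcal C_\Sigma(\delta)=\inf_\theta\,\mathcal C_\Sigma(\theta,\delta).$$

The bound $\mathcal C_\Sigma(\delta)$ is asymptotically exact in every regime (Lemma 2), whereas $\mathcal G_\Sigma(\delta)^2$ is not. For $\Sigma=I_d$ and large $d$, the pair $(\mathcal Q,\mathcal G^2)$ is about $(1.21d,\,1.30d)$ when $L=d/100$, and about $(4.51d,\,5.83d)$ when $L=d$.

**Contributions.** Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and second moment matrix $M$. We give a single-pass weighted average $\hat\mu_n$, tuned by $\theta$, such that
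$$\mathbb E\exp\left(\tfrac{\theta n}2\|\hat\mu_n-\mu\|^2\right)\le \mathbb E\exp\left(\tfrac\theta2\|M^{1/2}z\|^2\right)\qquad\text{whenever }\theta\|M\|\le\tfrac15. \tag{1}$$
This holds for all $n$ and $d$, with no other assumption on the law. For a suitable $\theta$, it gives
$$n\|\hat\mu_n-\mu\|^2\le \operatorname{tr}M+2\|M\|_{HS}\sqrt L+10\|M\|L,\qquad\text{w.p. }\ge1-\delta. \tag{2}$$
The first two terms, including their constants, are those of the Laurent–Massart inequality for Gaussian vectors [13].

Centering at a pilot estimate replaces $M$ by the covariance, up to a vanishing error. We deduce that Gaussian noise is asymptotically least favorable among laws with covariance at most $I_d$ whenever $L\le d/100$ and $n\gg d\to\infty$. To our knowledge, this is the first determination of the minimax radius with $L$ proportional to $d$. It shows that $\mathcal G$ can be strictly improved under two moments alone.

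The main tool is a Gaussian inequality for sums of independent vectors in which the empirical covariance takes the place of the population covariance (Theorem 1).

The minimax result leaves one case open. In the isotropic setting, this is the case where $d/100<L=O(d)$ and a fixed fraction of the variance comes from observations of norm of order $\sqrt n$.

### 1.2 Applications and High Probability Bounds

The table summarizes the results. The stable rank $r_2$ is defined in Section 2 and equals $d$ for isotropic noise.

| Setting | Condition | Bound on $n\Vert\text{error}\Vert^2$ |
|---|---|---|
| I.i.d. data, all $n,d$ (Corollary 1) | $\theta\Vert M\Vert\le1/5$ | $\mathcal C_M(\theta,\delta)$ |
| Mean estimation (Theorem 3(a)) | $L\le r_2/100$ or $L\gg r_2$ | $(1+o(1))\mathcal Q_\Sigma(\delta)$, which is optimal |
| Mean estimation (Theorem 3(b)) | Lindeberg-type condition | $(1+\eta+o(1))\mathcal Q_\Sigma(\delta)$ for any $\eta>0$ |
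| Nonlinear Markovian SA (Theorem 4) | $\theta\Vert\bar\Sigma\Vert\le1/5$ | $(1+o(1))\mathcal C_{\bar\Sigma}(\theta,\delta)$ |

### 1.3 Related Work

Quantitative Gaussian approximations for SA are developed in [12, 18] under more than two moments. Agrawal, Maguluri and Zubeldia [1] study concentration under heavy-tailed Markovian noise and ask for algorithms that combine the optimal asymptotic variance with better tails.

For scalar means, the Gaussian constant was attained by Catoni [3] and, with unknown variance, by Lee and Valiant [14]. In higher dimensions, Lugosi and Mendelson [16] attain $\mathcal G$ up to a universal factor. Lee and Valiant [15] attain the factor $1+o(1)$ when the effective dimension is much larger than $L^2$. Gupta, Hopkins and Price [10] improve the known factor when $L\gg d$. They point out that the benchmark is not tight when $L\asymp d$, even for Gaussian data, and set that regime aside. A sharp constant in small fixed dimension has been announced by Lee, Mathashery, Valiant and Wang, as reported in [9]. Bounds of the form (1) are known for sub-Gaussian vectors, with a variance proxy in place of $M$ [11].

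Our proof borrows several tools. Norm-dependent shrinkage and Gaussian averaging over directions appear in [4]. The moving barrier is in the spirit of [2]. We also use an elementary inequality of Delyon [5], stochastic localization [6], and the associated entropy representation [7, 8].

**Organization.** Section 2 defines the recursion and the SA model. Section 3 states the exponential moment bounds, and Section 4 applies them. Proofs are in the appendices.

## 2 Formulation

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm, and $\langle A,B\rangle=\operatorname{tr}(AB)$ for symmetric matrices. The effective and stable ranks of $\Sigma\ne0$ are
$$r_1=\operatorname{tr}\Sigma/\|\Sigma\|,\qquad r_2=\|\Sigma\|_{HS}^2/\|\Sigma\|^2\le r_1.$$
Set $\det_+A=\det A$ if $A\succ0$ and $\det_+A=0$ otherwise. This function is continuous on symmetric matrices. Finally, $c^+=\max\{c,0\}$.

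### 2.1 A Recursive Weighted Average

Fix $\theta>0$ and $\kappa\in(0,1)$. Given $X_1,\dots,X_n$, start from $A_0=(1-\kappa)I$ and compute
$$\begin{aligned}
u_k&=\sqrt{\theta/n}\,X_k, & y_k&=\frac{u_k}{1+\|u_k\|^2}, & B_k&=A_{k-1}+\tfrac\kappa nI,\\
q_k&=y_k^\top B_k^{-1}y_k, & w_k&=\frac1{1+q_k}, & A_k&=B_k-w_ky_ky_k^\top .
\end{aligned}\tag{3}$$
The output is
$$\hat\mu_n=\frac1n\sum_{k=1}^n\frac{w_k}{1+\|u_k\|^2}\,X_k .$$
Since $w_kq_k<1$, every $A_k$ is positive definite. Moreover,
$$\det A_k=\frac{\det B_k}{1+q_k},\qquad A_n=I-\sum_{k=1}^nw_ky_ky_k^\top. \tag{4}$$
The weights $w_k$ keep the accumulated second moment below $I$. The map $u_k\mapsto y_k$ reduces the variance, and for small $\kappa$ this reduction pays for the cost of both operations.

### 2.2 Stability and Noise Model

The following assumptions are used only in Section 4.2. They share one constant $K\ge1$.

**Assumption 1.** The maps $F(\cdot,\xi)$ and $\nabla\bar F$ are $K$-Lipschitz, and $\|x_1-x^*\|\le K$. The flow $\varphi$ of $\dot x=-\bar F(x)$ satisfies $\|\varphi(t,x)-x^*\|\le Ke^{-t/K}\|x-x^*\|$ for all $x$ and $t\ge0$.

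**Assumption 2.** There is a function $V\ge1$ with $\pi(V)\le K$, $\mathbb EV(\xi_0)\le K$ and $\|F(x^*,\xi)\|^2\le KV(\xi)$. The transition kernel $P$ satisfies $|P^jg(\xi)-\pi(g)|\le Ke^{-j/K}V(\xi)$ for all $j\ge0$ and $|g|\le V$.

For i.i.d. observations, one may take $V=1+\|F(x^*,\cdot)\|^2$, so Assumption 2 requires only two moments. We write $J=\nabla\bar F(x^*)$, let $\Gamma$ be the long-run covariance of $F(x^*,\xi_k)$, and set $\bar\Sigma=J^{-1}\Gamma J^{-\top}$.

## 3 Main Results

### 3.1 A Gaussian Inequality with Empirical Covariance

The key lemma applies to any weighted sample whose Laplace functional is dominated by that of a Poisson process.

**Lemma 1.** Let $\kappa\in(0,1]$, and let $\nu$ be a finite measure on $\mathbb R^d$ with $\int xx^\top d\nu\preceq\kappa I$. Suppose that random variables $W\ge0$, $w_k\in[0,1]$ and $y_k\in\mathbb R^d$ satisfy
$$\mathbb E\Big[W\exp\sum_{k=1}^nw_kf(y_k)\Big]\le\exp\int(e^f-1)\,d\nu \tag{5}$$
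for every bounded measurable $f$. Put $S=\sum_kw_ky_k-\int x\,d\nu$ and $H=\sum_kw_ky_ky_k^\top$. Then, for every $b\in\mathbb R^d$, with the convention $0/0=0$,
$$\mathbb E\left[W\,e^{\|S+b\|^2/2}\,{\det}_+(I-H)^{1/2}\right]\le\exp\frac{3\|b\|^2}{4(1-\kappa)} .$$

Its simplest consequence concerns the ordinary sample mean.

**Theorem 1.** Let $X_1,\dots,X_n$ be independent and centered. Put $\bar X=\frac1n\sum_kX_k$ and $\hat\Sigma=\frac1n\sum_kX_kX_k^\top$. If $\theta>0$ and $\theta\,\mathbb E\hat\Sigma\preceq I$, then
$$\mathbb E\left[\exp\left(\tfrac{\theta n}2\|\bar X\|^2\right){\det}_+(I-\theta\hat\Sigma)^{1/2}\right]\le1 .$$
Hence, with probability at least $1-\delta$, either $\theta\|\hat\Sigma\|\ge1$ or $n\|\bar X\|^2\le\mathcal C_{\hat\Sigma}(\theta,\delta)$.

For symmetric vectors, this follows by conditioning on the vectors up to sign. Theorem 1 replaces symmetry by a covariance bound, at no loss.

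### 3.2 Gaussian Domination of the Exponential Moment

We now pass from the empirical matrix to the population matrix. Define
$$a_\kappa=\frac1{1-\kappa}-\frac12,\qquad c_\kappa=\frac{a_\kappa^2}2+\frac{3\kappa(1+a_\kappa)^2}{4(1-\kappa)}-1 .$$
The constant $c_\kappa$ increases with $\kappa$, and $c_{1/5}=-37/256<0$.

**Theorem 2.** Let $X_1,\dots,X_n$ be i.i.d. with mean $\mu$ and $M=\mathbb EX_1X_1^\top$. If $\theta\|M\|\le\kappa<1$, the output of (3) satisfies
$$\log\mathbb E\exp\left(\tfrac{\theta n}2\|\hat\mu_n-\mu\|^2\right)\le-\tfrac12\log\det(I-\theta M)+c_\kappa\Psi_n,$$
where
$$\Psi_n=n\,\mathbb E\left(\frac{\|u_1\|^2}{1+\|u_1\|^2}\right)^2\le\frac\theta4\operatorname{tr}M .$$
In particular, (1) holds for $\kappa=1/5$.

### 3.3 From Exponential Moments to Confidence Inequalities

**Lemma 2.** Let $\Sigma\neq0$ and $\delta\in(0,1)$.

(i) We have $\mathcal C_\Sigma(\delta)\ge\operatorname{tr}\Sigma+2\|\Sigma\|L$. For each $k\ge1$, some $\theta<1/(k\|\Sigma\|)$ satisfies
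$$\mathcal C_\Sigma(\theta,\delta)\le\operatorname{tr}\Sigma+2\|\Sigma\|_{HS}\sqrt L+2k\|\Sigma\|L .$$

(ii) If $L\le r_2/100$, the infimum defining $\mathcal C_\Sigma(\delta)$ is attained at some $\theta\le1/(5\|\Sigma\|)$.

(iii) If $\delta\le1/2$ and $r_1+L\to\infty$, then $\mathcal Q_\Sigma(\delta)/\mathcal C_\Sigma(\delta)\to1$.

Markov's inequality, Theorem 2, and Lemma 2(i) with $k=5$ give the following.

**Corollary 1.** Run (3) with $\kappa=1/5$. If $\theta\|M\|\le1/5$, then
$$n\|\hat\mu_n-\mu\|^2\le\mathcal C_M(\theta,\delta),\qquad\text{w.p. }\ge1-\delta .$$
The choice $1/\theta=5\|M\|+\|M\|_{HS}/(2\sqrt L)$ gives (2).

## 4 Applications

### 4.1 The Minimax Radius for Mean Estimation

Let $\mathcal P_\Sigma$ be the class of laws with arbitrary mean $\mu$ and covariance at most $\Sigma$. Let $\mathcal R_n(\Sigma,\delta)$ be the infimum of all $x$ for which some estimator, based on $n$ i.i.d. observations, satisfies
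$$\sup_{\mathcal P_\Sigma}\ \mathbb P\left(n\|\hat\mu-\mu\|^2>x\right)\le\delta .$$
For a law in $\mathcal P_\Sigma$, define
$$\mathcal L_n=\frac{\mathbb E\left[\|X-\mu\|^2\min\{Z,1/Z\}\right]}{\operatorname{tr}\Sigma},\qquad Z=\frac{\|X-\mu\|^2}{n\|\Sigma\|}.$$
This Lindeberg-type ratio measures the share of the variance carried by observations with $Z\asymp1$.

**Theorem 3.** Consider a sequence of problems with $\delta\le1/2$, $r_1+L\to\infty$ and $(r_1+L)/n\to0$.

(a) If $L\le r_2/100$, or if $L/r_2\to\infty$, then
$$\mathcal Q_\Sigma(\delta)\le\mathcal R_n(\Sigma,\delta)\le(1+o(1))\,\mathcal Q_\Sigma(\delta).$$

(b) In every regime and for each $\eta>0$, there are a constant $C_\eta$ and estimators such that, for every law in $\mathcal P_\Sigma$,
$$n\|\hat\mu-\mu\|^2\le\left(1+\eta+C_\eta\mathcal L_n+o(1)\right)\mathcal Q_\Sigma(\delta),\qquad\text{w.p. }\ge1-\delta .$$
The $o(1)$ term does not depend on the law.

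The condition $\mathcal L_n\to0$ is mild. If $\mathbb E\|X-\mu\|^{2+p}\le C(\operatorname{tr}\Sigma)^{1+p/2}$ for some $p\in(0,2]$, then $\mathcal L_n\le C(r_1/n)^{p/2}$. Without any such assumption, summing two geometric series gives $\sum_j\mathcal L_{2^j}\le4$. Thus, for any law, $\mathcal L_n$ exceeds $\epsilon$ at no more than $4/\epsilon$ dyadic sample sizes.

### 4.2 Nonlinear Stochastic Approximation with Markovian Noise

The algorithm follows one trajectory of length $n$ and makes at most one query per step. Set
$$\ell=\lceil\log(n/\delta)\rceil,\qquad\varepsilon_n=\ell^7n^{-1/7}.$$
To estimate $\bar F(x)$ crudely, collect $\ell^2$ groups of $\lceil n^{6/7}\rceil$ evaluations at $x$, skipping $\ell^2$ observations before each evaluation. Let $\tilde F(x)$ be the coordinatewise median of the group means.

1. *Pilot.* Starting from $x_1$, perform $\ell^3$ updates $x\leftarrow x-\ell^{-1}\tilde F(x)$. Call the result $\tilde x$.
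2. *Jacobian.* With $h=n^{-3/14}$, let $\hat J$ have columns $h^{-1}\tilde F(\tilde x+he_i)$. If $\hat J$ is singular, return $\tilde x$.
3. *Weighted average.* Divide the remaining observations into $N$ blocks of length $m=\lceil\sqrt n\rceil$, skipping $\ell^2$ observations before each block. Apply (3), with parameters $(1-\varepsilon_n)\theta$ and $\kappa$, to the $N$ vectors
$$X_j=m^{-1/2}\hat J^{-1}\sum_{k\in\text{block }j}F(\tilde x,\xi_k).$$
Return $\hat x_n=\tilde x-m^{-1/2}\hat\mu_N$.

**Theorem 4.** Suppose Assumptions 1 and 2 hold and $\theta\|\bar\Sigma\|\le\kappa<1$. There is a constant $C$, depending only on $(K,d,\theta,\kappa)$, such that for $\delta\le1/2$ and $\varepsilon_n\le1/C$,
$$n\|\hat x_n-x^*\|^2\le(1+C\varepsilon_n)\left[\mathcal C_{\bar\Sigma}(\theta,\delta)+\tfrac12c_\kappa^+\operatorname{tr}\bar\Sigma\right],\qquad\text{w.p. }\ge1-\delta .$$
For $\kappa\le1/5$, the second term in the brackets vanishes.

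The bound is uniform over the noise law, which may vary with $n$. We have not optimized $\varepsilon_n$. When $L\le r_2(\bar\Sigma)/100$, Lemma 2 shows that the leading term for the best $\theta$ matches the quantile of the Polyak–Ruppert limit as $r_1\to\infty$. That quantile is the optimal one for linear fields with additive Gaussian noise.

## 5 Conclusion

We proved that a recursive weighted average satisfies the Gaussian exponential moment bound under two moments, with no correction term. This identifies the minimax confidence radius on part of the proportional regime and gives the same leading term for nonlinear SA with Markovian observations. We do not know whether some estimator satisfies (1) on the whole range $\theta\|M\|<1$. A positive answer would remove the restriction on $L$ in Theorem 3(a).

## Appendix A. Proofs of Lemma 1 and Theorem 1

**Step 0: reduction to finite support.** Choose measurable maps $T_i$ with finite range such that $\|T_i(x)\|\le\|x\|$ and $T_i(x)\to x$. Multiplying them by scalars that tend to one, we may assume $\int T_iT_i^\top d\nu\preceq\kappa I$. Condition (5) passes to the points $T_i(y_k)$ and the image of $\nu$ under $T_i$. By Fatou's lemma, it suffices to treat the case where $\nu$ and all $y_k$ are supported on finitely many points $x_j$.

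Let $\nu_j=\nu(\{x_j\})$ and $G_j=\sum_kw_k\mathbf 1\{y_k=x_j\}\in[0,n]$. If $\nu_j=0$, then (5) forces $G_j=0$ almost surely on $\{W>0\}$, so we discard such points. For $g\ge0$, define
$$s(g)=b+\sum_j(g_j-\nu_j)x_j,\qquad \mathcal I(g)=\sum_j\Big(g_j\log\frac{g_j}{\nu_j}-g_j+\nu_j\Big),$$
and put $\Phi(u,g)=\langle u,s(g)\rangle-\mathcal I(g)$. Then $s(G)=S+b$, and
$$\mathcal I(g)=\sup_f\ \sum_j\left[g_jf_j-\nu_j(e^{f_j}-1)\right]. \tag{6}$$

**Step 1: a variational bound.** Let $\mathcal Z$ be the expectation to be bounded. It is finite because $\mathbb EW\le1$ and $G$ is bounded, and we may assume it is positive. Let $\gamma$ be the standard Gaussian law, and define a probability measure for the pair $(\omega,U)$ by
$$d\mathbb Q=\mathcal Z^{-1}\,W\,e^{\langle U,s(G)\rangle}\,{\det}_+(I-H)^{1/2}\,d(\mathbb P\otimes\gamma).$$
Under $\mathbb Q$, we have $H\prec I$, the variable $\log\det(I-H)$ is integrable, and $U$ given $\omega$ has law $\mathcal N(s(G),I)$. In particular, $U$ has all moments and finite relative entropy $\mathrm{KL}(U\|\gamma)$.

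Let $\rho$ be the density of $U$ with respect to $\gamma$, and let $g(u)=\mathbb E_{\mathbb Q}[G\mid U=u]$. For every $u$ and $f$, condition (5) gives
$$\exp\sum_j\nu_j(e^{f_j}-1)\ \ge\ \mathcal Z\rho(u)\,\mathbb E_{\mathbb Q}\left[e^{\langle f,G\rangle-\langle u,s(G)\rangle}\det(I-H)^{-1/2}\,\middle|\,U=u\right].$$
Take logarithms, apply Jensen's inequality, optimize over $f$ using (6), and integrate over $u$. This yields
$$\log\mathcal Z\le\mathbb E_{\mathbb Q}\Phi(U,g(U))-\mathrm{KL}(U\|\gamma)+\tfrac12\mathbb E_{\mathbb Q}\log\det(I-H). \tag{7}$$
In Steps 2–5, all expectations are under $\mathbb Q$.

**Step 2: localization.** Let $\beta$ be an independent Brownian motion, let $O_t=tU+\beta_t$, and let $\mathcal F_t$ be the filtration generated by $O$. Put
$$m_t=\mathbb E[U\mid\mathcal F_t],\quad\Lambda_t=\operatorname{Cov}(U\mid\mathcal F_t),\quad g_t=\mathbb E[G\mid\mathcal F_t],\quad H_t=\mathbb E[H\mid\mathcal F_t].$$
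Note that $H_t=\sum_jg_{t,j}x_jx_j^\top\prec I$. The innovation $\tilde\beta_t=O_t-\int_0^tm_r\,dr$ is a Brownian motion, and the filtering equations read
$$dm_t=\Lambda_t\,d\tilde\beta_t,\qquad dg_{t,j}=\langle\chi_{t,j},d\tilde\beta_t\rangle,\qquad\chi_{t,j}=\operatorname{Cov}(G_j,U\mid\mathcal F_t).$$
Since $O_t/t\to U$, the martingale $(m_t,g_t)$ converges to $(U,g(U))$ in $L_2$.

For $\epsilon>0$, let $\Phi_\epsilon$ be defined like $\Phi$ with $\mathcal I(g+\epsilon\mathbf 1)$ in place of $\mathcal I(g)$. This last function has bounded first and second derivatives on the range of $g_t$. Itô's formula and completion of the square give
$$\begin{aligned}
\mathbb E\Phi_\epsilon(U,g(U))-\Phi_\epsilon(m_0,g_0)
&=\mathbb E\int_0^\infty\sum_j\left[\langle\Lambda_tx_j,\chi_{t,j}\rangle-\frac{\|\chi_{t,j}\|^2}{2(g_{t,j}+\epsilon)}\right]dt\\
&\le\frac12\,\mathbb E\int_0^\infty\sum_j(g_{t,j}+\epsilon)\|\Lambda_tx_j\|^2\,dt .
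\end{aligned}$$
Because $\mathbb E\int_0^\infty\|\Lambda_t\|_{HS}^2\,dt=\operatorname{tr}\operatorname{Cov}(U)<\infty$, we may let $\epsilon\to0$ to obtain
$$\mathbb E\Phi(U,g(U))\le\Phi(m_0,g_0)+\frac12\int_0^\infty\mathbb E\operatorname{tr}(\Lambda_tH_t\Lambda_t)\,dt. \tag{8}$$

**Step 3: entropy.** We rederive the inequality we need from [7, 8]. In its own filtration, $O$ has drift $m_t$. If $U$ had law $\gamma$, that drift would be $O_t/(1+t)$. Put $v_t=(1+t)m_t-O_t$. Data processing and Girsanov's theorem on finite horizons give
$$\mathrm{KL}(U\|\gamma)\ge\frac12\int_0^\infty\frac{\mathbb E\|v_t\|^2}{(1+t)^2}\,dt .$$
We have $v_0=m_0$ and $dv_t=((1+t)\Lambda_t-I)\,d\tilde\beta_t$. The Itô isometry and Tonelli's theorem therefore give
$$\mathrm{KL}(U\|\gamma)\ge\frac12\|m_0\|^2+\frac12\int_0^\infty\frac{\mathbb E\|(1+t)\Lambda_t-I\|_{HS}^2}{1+t}\,dt. \tag{9}$$

**Step 4: cancellation of the determinant.** Let $R_t=(1+t)I-H_t\succ0$. Then
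$$\begin{aligned}
\operatorname{tr}(\Lambda_tH_t\Lambda_t)-\frac{\|(1+t)\Lambda_t-I\|_{HS}^2}{1+t}
&=2\operatorname{tr}\Lambda_t-\operatorname{tr}(\Lambda_tR_t\Lambda_t)-\frac d{1+t}\\
&\le\operatorname{tr}R_t^{-1}-\frac d{1+t}.
\end{aligned}$$
The trace of the inverse is convex, so $\mathbb E\operatorname{tr}R_t^{-1}\le\mathbb E\operatorname{tr}((1+t)I-H)^{-1}$. Moreover,
$$\int_0^\infty\left[\operatorname{tr}((1+t)I-H)^{-1}-\frac d{1+t}\right]dt=-\log\det(I-H).$$
Substituting (8) and (9) into (7), the determinant terms cancel, leaving
$$\log\mathcal Z\le\Phi(m_0,g_0)-\tfrac12\|m_0\|^2. \tag{10}$$

**Step 5: the initial value.** Delyon's inequality [5] states that $\log(1+t+t^2/3)\ge t-t^2/6$ for all real $t$. Indeed, the difference vanishes at zero and has derivative $t^3/(9+9t+3t^2)$.

Take $t_j=\langle m_0,x_j\rangle$ and $f_j=\log(1+t_j+t_j^2/3)$ in (6). Since $H_0\preceq I$ and $\sum_j\nu_jx_jx_j^\top\preceq\kappa I$,
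$$\Phi(m_0,g_0)\le\langle m_0,b\rangle+\frac16\sum_jg_{0,j}t_j^2+\frac13\sum_j\nu_jt_j^2\le\langle m_0,b\rangle+\Big(\frac16+\frac\kappa3\Big)\|m_0\|^2 .$$
By (10),
$$\log\mathcal Z\le\langle m_0,b\rangle-\frac{1-\kappa}3\|m_0\|^2\le\frac{3\|b\|^2}{4(1-\kappa)} .$$
This proves Lemma 1. ∎

**Proof of Theorem 1.** Take $y_k=\sqrt{\theta/n}\,X_k$, $w_k=W=\kappa=1$, $b=0$ and $\nu=\sum_k\operatorname{Law}(y_k)$. Condition (5) follows from independence and $x\le e^{x-1}$. Apply Lemma 1, and then Markov's inequality. ∎

## Appendix B. Proof of Theorem 2

Write $u=u_1$, $y=y_1$, $a=a_\kappa$ and $\zeta=\|u\|^2/(1+\|u\|^2)$. Then $\Psi_n=n\mathbb E\zeta^2$, and $\zeta^2\le\|u\|^2/4$ gives the stated bound on $\Psi_n$. Define
$$M_y=n\,\mathbb Eyy^\top\preceq\theta M\preceq\kappa I,\qquad\Delta=\frac{\kappa I-M_y}n\succeq0,\qquad\bar A_k=A_0+k\Delta .$$
Then $\bar A_n=I-M_y$ and
$$A_k=\bar A_k-\sum_{j\le k}D_j,\qquad D_j=w_jy_jy_j^\top-\frac{M_y}n .$$

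**Step 1: a pathwise bound.** Define $W_0$ by
$$\log W_0=\sum_k\left[\log(1+q_k)-\tfrac1n\langle B_k^{-1},M_y\rangle\right].$$
Concavity of $\log\det$ gives
$$\log\det B_k-\tfrac1n\langle B_k^{-1},M_y\rangle\ge\log\det(A_{k-1}+\Delta).$$
With $\psi(A)=\log\det(A+\Delta)-\log\det A$, identity (4) then yields
$$\log W_0\ge\log\det A_0-\log\det A_n+\sum_k\psi(A_{k-1}). \tag{11}$$

The function $\psi(A)=\int_0^1\langle(A+t\Delta)^{-1},\Delta\rangle\,dt$ is convex on positive definite matrices, and its gradient is $(A+\Delta)^{-1}-A^{-1}$. Its tangent at $\bar A_{k-1}$ gives
$$\psi(A_{k-1})\ge\log\frac{\det\bar A_k}{\det\bar A_{k-1}}+\Big\langle\bar A_{k-1}^{-1}-\bar A_k^{-1},\sum_{j<k}D_j\Big\rangle .$$
Both terms telescope when summed over $k$:
$$\sum_k\psi(A_{k-1})\ge\log\frac{\det\bar A_n}{\det A_0}+\sum_j\langle\bar A_j^{-1}-\bar A_n^{-1},D_j\rangle .$$
To one half of the term $-\log\det A_n$ in (11), apply the tangent bound
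$$-\log\det A_n\ge-\log\det\bar A_n+\sum_j\langle\bar A_n^{-1},D_j\rangle .$$
We obtain
$$\log W_0\ge\frac12\log\frac{\det\bar A_n}{\det A_n}+\sum_j\langle P_j,D_j\rangle,\qquad P_j=\bar A_j^{-1}-\tfrac12\bar A_n^{-1}. \tag{12}$$

The matrices $P_j$ are deterministic. Since $(1-\kappa)I\preceq\bar A_j\preceq\bar A_n\preceq I$, they satisfy $0\preceq P_j\preceq aI$. Put $p_j(x)=x^\top P_jx$. Then
$$\langle P_j,D_j\rangle=w_jp_j(y_j)-\mathbb Ep_j(y),\qquad0\le p_j(y)\le a\|y\|^2\le a\zeta .$$

Now set
$$W=W_0\exp\Big(-\sum_jw_jp_j(y_j)-\sum_j\mathbb E\big[e^{-p_j(y)}-1\big]\Big).$$
By (12) and the inequality $e^{-p}-1+p\le p^2/2$ for $p\ge0$,
$$W\det(A_n)^{1/2}\ge\det(I-M_y)^{1/2}\,e^{-a^2\Psi_n/2}. \tag{13}$$

**Step 2: verification of (5).** For $x>0$, $q\ge0$ and $w=1/(1+q)$, concavity of $x^w$ gives $(1+q)x^w\le x+q$. The matrix $B_k$ depends only on $X_1,\dots,X_{k-1}$. Hence, for bounded $f$,
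$$\begin{aligned}
\mathbb E\left[(1+q_k)e^{w_k(f-p_k)(y_k)}\,\middle|\,X_1,\dots,X_{k-1}\right]
&\le\mathbb Ee^{(f-p_k)(y)}+\tfrac1n\langle B_k^{-1},M_y\rangle\\
&\le\exp\left(\mathbb Ee^{(f-p_k)(y)}-1+\tfrac1n\langle B_k^{-1},M_y\rangle\right).
\end{aligned}$$
Conditioning successively proves (5) for this $W$ and the measure
$$\nu=\sum_ke^{-p_k}\cdot\operatorname{Law}(y).$$
Its second moment matrix is at most $M_y\preceq\kappa I$.

**Step 3: bias and variance.** In the notation of Lemma 1, $I-H=A_n$ and $\sqrt{\theta n}(\hat\mu_n-\mu)=S+b$, where
$$b=\int x\,d\nu-n\mathbb Eu=-\sum_k\mathbb E\left[\left(1-(1-\zeta)e^{-p_k(y)}\right)u\right].$$
The scalar factor lies in $[0,(1+a)\zeta]$. Since $n\mathbb Euu^\top\preceq\kappa I$, the Cauchy–Schwarz inequality in each unit direction gives
$$\|b\|^2\le\kappa(1+a)^2\Psi_n .$$
Lemma 1 and (13) now imply
$$\log\mathbb Ee^{\|S+b\|^2/2}\le-\tfrac12\log\det(I-M_y)+(c_\kappa+1)\Psi_n .$$

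Finally, the gradient of $A\mapsto-\log\det(I-A)$ is at least $I$ on $\{0\preceq A\prec I\}$, and
$$\operatorname{tr}(\theta M-M_y)=n\,\mathbb E\left[\zeta^2(2+\|u\|^2)\right]\ge2\Psi_n .$$
Thus $-\frac12\log\det(I-M_y)\le-\frac12\log\det(I-\theta M)-\Psi_n$, which completes the proof. ∎

## Appendix C. Proof of Lemma 2

Scale so that $\|\Sigma\|=1$. Let $\lambda_i$ be the eigenvalues, and let $e_1$ be a top unit eigenvector.

(i) The lower bound follows from $-\log(1-x)\ge x$ and $\theta<1$. The inequality $-\log(1-x)\le x+x^2/(2(1-x))$ gives
$$\mathcal C_\Sigma(\theta,\delta)\le r_1+\frac{r_2}{2(1/\theta-1)}+\frac{2L}\theta .$$
Take $1/\theta=k+\sqrt{r_2}/(2\sqrt L)$.

(ii) Define
$$E(\theta)=\sum_i\frac{\lambda_i}{1-\theta\lambda_i},\qquad D(\theta)=\tfrac12\left[\theta E(\theta)+\log\det(I-\theta\Sigma)\right].$$
Then
$$\mathcal C_\Sigma(\theta,\delta)=E(\theta)+\frac{2(L-D(\theta))}\theta,\qquad\partial_\theta\mathcal C_\Sigma(\theta,\delta)=\frac{2(D(\theta)-L)}{\theta^2}. \tag{14}$$
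The function $D$ increases from $0$ to $\infty$ on $(0,1)$, so the minimizer $\theta^*$ solves $D(\theta^*)=L$. Its power series gives $D(\theta)\ge\theta^2r_2/4$. Hence $L\le r_2/100$ implies $\theta^*\le1/5$.

(iii) Only a lower bound on $\mathcal Q_\Sigma(\delta)$ is needed. Fix $\eta\in(0,1/2)$ and put $Q=z^\top\Sigma z$.

If $L\le\eta^2r_1$, then $r_1\to\infty$ and part (i) gives $\mathcal C_\Sigma(\delta)\le(1+3\eta)r_1$. Since $\operatorname{Var}Q\le2r_1$ and $\delta\le1/2$, Chebyshev's inequality gives $\mathcal Q_\Sigma(\delta)\ge r_1-3\sqrt{r_1}$.

Otherwise, $L\to\infty$ and $r_1=O_\eta(L)$. Let $\theta$ be the largest number in $(0,1-\eta]$ with $D(\theta)\le(1-\eta)L$, and put
$$\alpha^2=2\left[(1-\eta)L-D(\theta)\right],\qquad\mathbb P'=\mathcal N\left(\alpha e_1,(I-\theta\Sigma)^{-1}\right).$$
The relative entropy of $\mathbb P'$ with respect to $\gamma$ is $(1-\eta)L$. Either $\alpha=0$ or $\theta=1-\eta$, so (14) gives
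$$\mathbb E'Q=E(\theta)+\alpha^2\ge(1-\eta)\,\mathcal C_\Sigma(\theta,\delta^{1-\eta})\ge(1-\eta)^2\mathcal C_\Sigma(\delta).$$

Put $\tilde z=z-\alpha e_1$. Up to additive constants, $Q$ equals $2\alpha\tilde z_1+\tilde z^\top\Sigma\tilde z$, and $\log(d\mathbb P'/d\gamma)$ equals $\alpha\tilde z_1+\frac\theta2\tilde z^\top\Sigma\tilde z$. Both have variance $O_\eta(L)$ under $\mathbb P'$. For large $L$, with $\mathbb P'$-probability at least $1/2$, we therefore have both $Q>(1-\eta)^3\mathcal C_\Sigma(\delta)$ and $\log(d\mathbb P'/d\gamma)\le(1-\eta/2)L$. It follows that
$$\gamma\left(Q>(1-\eta)^3\mathcal C_\Sigma(\delta)\right)\ge\tfrac12e^{-(1-\eta/2)L}>\delta .$$
Letting $\eta\to0$ proves the claim. ∎

## Appendix D. Supplement to Section 4

### D.1 Proof of Theorem 3

In the Gaussian location model, the sample mean is minimax for the loss $\mathbf 1\{n\|\hat\mu-\mu\|^2>x\}$. This follows from Anderson's lemma and Gaussian priors of growing variance, and it gives $\mathcal R_n\ge\mathcal Q_\Sigma(\delta)$.

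For the upper bounds, scale so that $\|\Sigma\|=1$, and fix $\eta\in(0,1/5)$. We use the following result [16, Theorem 1]. For a universal $C$ and $n_0\ge C\log(2/\delta)$, there is an estimator based on $n_0$ observations whose squared error is at most
$$C\,\frac{\operatorname{tr}\Sigma+\|\Sigma\|\log(2/\delta)}{n_0}$$
with probability at least $1-\delta$, for every law in $\mathcal P_\Sigma$.

**Centering.** Let $\Sigma'\preceq\Sigma$, $\theta\in[\eta,1/\eta]$ and $\kappa\in[\eta,1-\eta]$ satisfy $\theta\|\Sigma'\|\le\kappa$. We claim that some estimator satisfies, for every law in $\mathcal P_{\Sigma'}$ and with probability at least $1-\delta/2$,
$$n\|\hat\mu-\mu\|^2\le\mathcal C_{\Sigma'}(\theta,\delta)+C_\eta c_\kappa^+\,n\,\mathbb E\min\{1,Z\}^2+o(r_1+L), \tag{15}$$
where $Z=\|X-\mu\|^2/n$.

Put $\epsilon=\sqrt{(r_1+L)/n}$. Use $\lceil\epsilon n\rceil$ observations to compute a pilot whose error $e$ satisfies $\|e\|^2\le C\epsilon$ with probability at least $1-\delta/4$. Subtract the pilot from the other $n'=(1-o(1))n$ observations. Conditionally on the pilot, they are i.i.d. with second moment matrix $M\preceq\Sigma'+ee^\top$.

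Run (3) on them with $\theta'=\theta\kappa/(\kappa+C\epsilon\theta)$, and add the pilot back. Then $\theta'\|\Sigma'+ee^\top\|\le\kappa$, and
$$-\log\det(I-\theta'M)\le-\log\det(I-\theta\Sigma')+O_\eta(\epsilon).$$
Also, $\|X-\mu-e\|^2\le2nZ+2C\epsilon$ gives $\Psi_{n'}\le C_\eta n\,\mathbb E\min\{1,Z\}^2+o(1)$. Apply Theorem 2 and Markov's inequality at level $\delta/4$. All resulting terms are $O_\eta(r_1+L)$, so the factors $1+o(1)$ and the additive constants can be absorbed into $o(r_1+L)$. This proves (15).

**Part (b).** Take $\Sigma'=\Sigma$, and let $\theta=\kappa$ be the point of $[\eta,1-\eta]$ nearest to $\theta^*$. Then
$$\mathcal C_\Sigma(\theta,\delta)\le\mathcal C_\Sigma(\delta)/(1-\eta).$$
If $\theta^*<\eta$, this follows from (14) and $E(\eta)\le r_1/(1-\eta)$. If $\theta^*>1-\eta$, it follows because $\theta\,\mathcal C_\Sigma(\theta,\delta)$ increases with $\theta$. Since $n\mathbb E\min\{1,Z\}^2=r_1\mathcal L_n$, inequality (15) and Lemma 2 prove (b), after renaming $\eta$.

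**Part (a), with $L\le r_2/100$.** The same choice has $\kappa\le1/5$, so $c_\kappa^+=0$. Apply (15) and Lemma 2, and let $\eta\to0$.

**Part (a), with $L/r_2\to\infty$.** Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalues above $\eta$. Then $\operatorname{tr}(\Pi\Sigma)\le r_2/\eta=o(L)$. Estimate the two components separately.

- For $\Pi X$, take $\theta=\kappa=1-\eta$. Here $n\mathbb E\min\{1,Z\}^2\le\operatorname{tr}(\Pi\Sigma)$, so the bound in (15) is at most $2L/(1-\eta)+o(r_1+L)$.
- For $(I-\Pi)X$, take $\kappa=1/5$ and $\theta=1/(5\eta)$. Since $-\log(1-x)\le x+x^2$ on $[0,1/5]$, the bound is at most $r_1+10\eta L+o(r_1+L)$.

The sum is at most $(1+O(\eta)+o(1))(r_1+2L)$. Apply Lemma 2(i) and (iii), and let $\eta\to0$. ∎

### D.2 Proof of Theorem 4

Constants $C$ depend only on $(K,d,\theta,\kappa)$. The condition $\varepsilon_n\le1/C$ lets us assume that $n$ and $\ell$ are sufficiently large.

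**Removing dependence between windows.** The algorithm reads the chain in at most $n$ deterministic windows, each preceded by a gap of length $\ell^2$. Assumption 2 gives $\sup_k\mathbb EV(\xi_k)\le C$. Replacing the windows one at a time shows that their joint law is within $Cne^{-\ell^2/K}\le\delta/(2n)$, in total variation, of the law of independent stationary windows. We work under the latter law.

Conditionally on the past, Chebyshev's inequality for the group means and Hoeffding's inequality for their median give
$$\|\tilde F(x)-\bar F(x)\|\le C(1+\|x-x^*\|)\,n^{-3/7}, \tag{16}$$
except with probability $de^{-\ell^2/8}$. Hence (16) holds at all $\ell^3+d$ query points, except with probability $\delta/(2n)$. We condition on the first two stages and assume this event.

**The pilot.** Fix an integer $T$ with $Ke^{-T/K}\le1/4$. Consider at most $T\ell$ consecutive updates starting at distance $e$ from $x^*$. By (16) and the discrete Grönwall inequality, they remain within $C[e/\ell+(1+e)n^{-3/7}]$ of the flow. A full run of $T\ell$ updates therefore reduces the distance to at most $e/2+Cn^{-3/7}$. There are $\lfloor\ell^2/T\rfloor$ full runs and at most one incomplete run, so
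$$\|\tilde x-x^*\|\le Cn^{-3/7}.$$

**The Jacobian.** Differentiating the flow at $x^*$ gives $\|e^{-tJ}\|\le Ke^{-t/K}$, so $\|J^{-1}\|\le K^2$. Taylor's formula and (16) give $\|\hat J-J\|\le Cn^{-3/14}$. Thus $\hat J$ is invertible, and
$$\|\tilde x-x^*-\hat J^{-1}\bar F(\tilde x)\|\le Cn^{-9/14}. \tag{17}$$

**The weighted average.** The first two stages use at most $C\ell^7n^{6/7}$ observations. Hence $Nm\ge(1-C\varepsilon_n)n$.

Let $f=F(x^*,\cdot)$. The Cauchy–Schwarz inequality for the measure $|P^j(\xi,\cdot)-\pi|$ gives $\|P^jf(\xi)\|\le Ce^{-j/(2K)}V(\xi)^{1/2}$. The stationary autocovariances of $f$ therefore decay geometrically. Consequently, the second moment matrix of
$$X_j^*=m^{-1/2}J^{-1}\sum_{k\in\text{block }j}f(\xi_k)$$
is within $C/m$ of $\bar\Sigma$. The Lipschitz condition gives
$$\|X_j-X_j^*\|_{L_2}\le C\left(\sqrt m\,n^{-3/7}+n^{-3/14}\right)\le Cn^{-1/7}.$$
Thus the $X_j$ are conditionally i.i.d., with mean $\mu=\sqrt m\,\hat J^{-1}\bar F(\tilde x)$ and a second moment matrix $M$ satisfying $\|M-\bar\Sigma\|\le Cn^{-1/7}$. In particular, $(1-\varepsilon_n)\theta\|M\|\le\kappa$.

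Apply Theorem 2 and Markov's inequality at level $\delta(1-1/n)$. The map $A\mapsto\log\det(I-A)$ is Lipschitz on $\{0\preceq A\preceq\kappa I\}$, and $\mathcal C_{\bar\Sigma}(\theta,\delta)\ge2\log2/\theta$. We may therefore write the result as
$$N\|\hat\mu_N-\mu\|^2\le(1+C\varepsilon_n)\left[\mathcal C_{\bar\Sigma}(\theta,\delta)+\tfrac12c_\kappa^+\operatorname{tr}\bar\Sigma\right].$$
Finally, (17) gives
$$\sqrt n\,\|\hat x_n-x^*\|\le\sqrt{\frac n{Nm}}\;\sqrt N\,\|\hat\mu_N-\mu\|+Cn^{-1/7}.$$
Squaring proves the stated bound. The failure probabilities sum to at most $\delta$. ∎
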